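# Testing How Fast a General Learning Procedure Converges: Sample Complexity and Minimax Inference for Learning Curves

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Recent goodness-of-fit tests for black-box learners ask whether the fitted regression function approaches the truth at a prescribed rate. We determine what one sample can reveal about this question, for bounded responses and squared loss. First, if a learner attains the null rate on all smooth functions, then no asymptotically valid test is consistent against slower rates that tend to zero. Second, we give a formula for the sample size needed to test any two hypotheses about the learning curve and the irreducible error, in the worst case over learners and distributions. It is exact up to a constant for simple hypotheses and up to an unavoidable logarithm for composite ones. It assumes nondegenerate noise, curves that decay no faster than $1/k$, and a known bound on the standard deviation of the loss that does not exceed its mean. Third, for curves $Ak^{-a}\{1+O(k^{-b})\}$ with $a\le1$, known $b$ and a known power bound on the variance of the loss, we find the minimax rates for the exponent, the irreducible error and the risk at or beyond the sample size. Three training sizes attain these rates. When $a<1/2$, the irreducible error is estimated polynomially faster than the learner's risk decays.

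**KEYWORDS** Data splitting; General learning procedures; Irreducible error; Learning curves; Minimax rates; Scaling laws

## 1. Introduction

Random forests, boosting and neural networks are used mainly where no model for the data can be trusted. Yet much depends on how quickly their fits approach the true regression function. Semiparametric inference is justified by assuming such a rate, and the decision to collect more data rests on a forecast of it. The rate cannot be observed directly, because the test mean squared error (MSE) adds the learner's error to an unknown irreducible error.

Suppose, for example, that a learner trained on $k$ observations has expected test MSE $0.3+0.02k^{-1/2}$ at every size we can try. The irreducible error may be $0.3$, with the learner converging steadily. It may instead be $0.27$, with a component of size $0.03$ that the learner has not yet found. The MSEs cannot separate these explanations. Their differences across training sizes, however, are free of the irreducible error. Can a goodness-of-fit statistic see more than the MSEs do? How precisely do the differences determine the rate?

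Classical model checks examine the residuals of a parametric fit (Stute 1997; Shah and Bühlmann 2018). Zhang, Ding, and Yang (2023) extended this idea to general classifiers by making a convergence rate the null hypothesis, and proposed diagnosing an unknown rate from several splitting ratios. He, Chen, and Zhu (2025), whose article is our starting point, treated continuous responses and high-dimensional predictors through cumulative covariances. Liu, Yang, and Xu (2026) gave a kernel version. The power guarantees of the first and third articles assume that the learner's error is visible to the chosen statistic, through an identifiable region or through leading eigenfunctions. It has remained unclear whether the rate hypothesis itself can be tested.

A separate literature fits power laws to learning curves (Cortes et al. 1994; Hoffmann et al. 2022), although the fitted irreducible errors can be very unstable (Lourie et al. 2026). Bertail, Politis, and Romano (1999) estimated an unknown rate consistently by subsampling, assuming a limit distribution. Several limits are also known:

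- The Bayes error has no universal rate of estimation (Antos, Devroye, and Györfi 1999).
- Black-box tests of the risk at one training size $k$ need $n\gg k$ under a limited computing budget (Luo and Barber 2024).
- For several quadratic functionals, an error of the order of a pilot estimate's squared error is unavoidable when its accuracy is all that is known (Balakrishnan, Kennedy, and Wasserman 2023).

To our knowledge, no matching upper and lower bounds have been available for inference on the whole learning curve.

This article makes three contributions.

(a) For every learner that attains the null rate on smooth functions, the rate hypothesis admits no consistent test against slower rates that tend to zero. In fixed dimension, consistency is restored if the fits are known to settle at some given speed, however slow.

(b) Our main result is a formula for the worst-case sample complexity of any testing problem about the learning curve and the irreducible error, under Assumption 1 below. It is attained by comparing held-out errors of fits at different training sizes. In the worst case, no other statistic saves more than a logarithmic factor.

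(c) Under a scaling law (Assumption 2), we obtain minimax rates for the exponent, the irreducible error and the extrapolated risk. We also determine when training on a fixed fraction of the data is suboptimal for the exponent.

Several ingredients are classical. The proof of (a) uses random signs at ever finer scales, as in Devroye (1982). The accuracy of differences of validation errors was exploited by Yang (2007) and Wager (2020). Our estimator has the form of Pickands' (1975) tail-index estimator, and two of our least favorable pairs are modeled on tail-index and endpoint estimation (Hall 1982; Hall and Welsh 1984). The main new step is Theorem 4, which realizes two prescribed curves exactly, at every training size, with one learner and nearly indistinguishable data.

Section 2 formulates the problem and establishes (a) and (b). Section 3 treats scaling laws, and Section 4 concludes. All proofs are in the Appendix.

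Throughout, $\|\cdot\|$ is the $L_2$ norm under the predictor distribution and $I(\cdot)$ is the indicator function. The letters $c$ and $C$ denote positive constants that may change from line to line. We write $a_n\asymp b_n$ if $c\le a_n/b_n\le C$.

## 2. Methodology

### 2.1. Problem Formulation

Let $\mathcal D_n=\{(\mathbf x_i,Y_i)\}_{i=1}^n$ be a random sample from a distribution $P$ on $\mathbb R^p\times[-1,1]$. Write $m(\mathbf x)=E(Y\mid\mathbf x)$ and $\sigma^2=E\{Y-m(\mathbf x)\}^2$. A *learner* maps a dataset of any size $k\ge1$, possibly with internal randomness, to a function $m_{\mathcal D_k}$ with values in $[-1,1]$. Its loss, risk and expected test MSE are
$$
L_k=\|m_{\mathcal D_k}-m\|^2,\qquad R_k=E(L_k),\qquad M_k=\sigma^2+R_k .
$$
We call $(R_k)_{k\ge1}$ the *learning curve*.

Given positive sequences with $r_n\to0$ and $r_n=o(r_n^{(a)})$, the problem studied by He, Chen, and Zhu (2025) is to test
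$$
\begin{aligned}
H_0:&\ \sup_{\mathbf x}|m_{\mathcal D_n}(\mathbf x)-m(\mathbf x)|=O_p(r_n),\quad\text{against}\\
H_1:&\ \text{for some }c>0,\text{ with probability tending to one,}\\
&\ |m_{\mathcal D_n}-m|\ge c\,r_n^{(a)}\text{ on a set of predictors of probability at least }c.
\end{aligned}\tag{2.1}
$$

### 2.2. The Rate Hypothesis Revisited

Consider the following model. The coordinates of $\mathbf x$ are independent and uniform on $[0,1]$, and their number $p=p_n$ is an arbitrary sequence. The response takes values $\pm1$, and $m$ depends on $X_1$ alone. Let $\mathcal C$ be the set of infinitely differentiable $m$ with $|m|\le1/2$.

**Theorem 1 (No consistent test).** In this model, take any learner that satisfies $H_0$ for every $m\in\mathcal C$, and suppose that $r_n^{(a)}\to0$. Let $\phi_n$ be any tests with $\limsup_nE(\phi_n)\le\alpha$ whenever $H_0$ holds. Then there is a continuous $m$ with $|m|\le1/2$, not depending on $n$, for which $H_1$ holds and $\liminf_nE(\phi_n)\le\alpha$.

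The tests may know the learner, the design and both rates. The gap between the rates may be as wide as $n^{-1/4}$ against $1/\log n$.

**Remark 1.** When $p_n\to\infty$, this model meets the moment and dimension assumptions of He, Chen, and Zhu (2025). A local average in $X_1$ satisfies $H_0$ on $\mathcal C$ with $r_n=n^{-1/4}$. With $r_n^{(a)}=n^{-1/5}$, a test set of size about $n^{0.22}$ meets their splitting condition. Their Corollary 3 therefore needs an additional assumption, and so would the same claim for any other statistic.

The obstacle is convergence with no known speed. A weak bound on that speed removes it.

**Proposition 2 (Consistency for learners that settle).** Fix $p$ and a sequence $\bar r_n\to0$. There is a test whose rejection probability tends to zero under $H_0$ and to one under $H_1$, for every learner and every fixed $P$ such that $\|m_{\mathcal D_n}-m_\infty\|=O_p(\bar r_n)$ for some nonrandom function $m_\infty$.

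The limit $m_\infty$ need not equal $m$, and $\bar r_n=1/\log n$ covers all polynomial speeds at once. However, this test may use extremely small training sets. It does not say how much data a given question requires, which is the subject of the next subsection.

### 2.3. Test Statistic

Split $\mathcal D_n$ into a training set of size $n_1=\lfloor n/2\rfloor$ and a test set of size $n_2=n-n_1$. For $1\le k\le n_1$, cut the training set into $J_k=\lfloor n_1/k\rfloor$ disjoint blocks of size $k$. Let $f_{k,1},\dots,f_{k,J_k}$ be the fits on these blocks, computed with independent internal randomness. With $i$ running over the test set, define
$$
\widehat M_k=\frac1{n_2J_k}\sum_{i,j}\{Y_i-f_{k,j}(\mathbf x_i)\}^2,\qquad
\widehat Q_{kl}=\frac1{n_2J_kJ_l}\sum_{i,j,j'}\{f_{k,j}(\mathbf x_i)-f_{l,j'}(\mathbf x_i)\}^2 .
$$
Our statistics are the differences $\widehat M_k-\widehat M_l$, and $\widehat Q_{kl}$ measures their test-set noise. So that $\widehat M_l$ itself counts as a difference, we add an index $0$ with the conventions $M_0=\widehat M_0=0$ and $R_0=\widehat Q_{0l}=1$. Variance terms with index $0$ are zero.

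Fix a sequence $(V_k)$. A *profile* is a sequence $\theta=(\sigma^2,R_1,R_2,\dots)$. A learner *has profile $\theta$ under $P$* if these are its irreducible error and learning curve, and $\operatorname{var}(L_k)\le V_k$ for all $k$.

**Assumption 1.** For a constant $c_0>0$, every profile under consideration satisfies
$$
1/4\le\sigma^2\le1/2,\qquad c_0/k\le V_k^{1/2}\le R_k\le1/16\quad(k\ge1).
$$

The numerical bounds fix a scale. The substantive conditions are that the risk decays no faster than the parametric rate, and that the loss fluctuates by no more than its mean.

We say that $\theta$ is *compatible with the data at $(k,l)$* if
$$
\widehat Q_{kl}<C_*(R_k+R_l)\quad\text{and}\quad
\{\widehat M_k-\widehat M_l-(M_k-M_l)\}^2<\frac{C_*}{n}\Big(kV_k+lV_l+\widehat Q_{kl}+\frac1n\Big),\tag{2.2}
$$
where $C_*$ is the absolute constant of Lemma A.1. To test one profile against another, we check (2.2) at one well-chosen pair. For composite hypotheses, we check it on several disjoint subsamples and take a majority vote.

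Let $\Theta_0$ and $\Theta_1$ be nonempty sets of profiles. Let $n^*(\Theta_0,\Theta_1)$ be the least $n\ge1$ with the following property: for every learner, some test based on $\mathcal D_n$ errs with probability at most $1/4$ under every $P$ whose profile lies in $\Theta_0$ or $\Theta_1$. The test may know the learner's code and use unlimited computation.

For two profiles $\theta$ and $\theta'$, put $\Delta_k=M_k'-M_k$ and
$$
N(\theta,\theta')=\inf_{0\le k<l}\left\{l+\frac{kV_k+lV_l+\min(R_k+R_l,\ R_k'+R_l')}{(\Delta_k-\Delta_l)^2}\right\},\tag{2.3}
$$
where division by zero gives $\infty$.

**Theorem 3 (Sample complexity).** Under Assumption 1, let $N$ be the supremum of $N(\theta,\theta')$ over $\theta\in\Theta_0$ and $\theta'\in\Theta_1$. Then
$$
cN\le n^*(\Theta_0,\Theta_1)\le CN\log(2N),
$$
where $c$ and $C$ depend only on $c_0$. If both hypotheses are simple, then $n^*\le CN$. In general, the logarithm cannot be removed.

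The upper bounds use the learner only as a black box and do not depend on $p$. The lower bound comes from the following result, which lists what the data fail to reveal.

**Theorem 4 (Indistinguishable profiles).** Under Assumption 1, there are $c_1>0$ and $n_0$, depending only on $c_0$, such that the following holds for $n\ge n_0$. Suppose that, for some $s\ge0$,
$$
|\sigma'^2+s-\sigma^2|\le\frac{c_1}{\sqrt n},\qquad
|R_k'-R_k-s|\le c_1\Big(\frac{kV_k+R_k}{n}\Big)^{1/2}\quad(1\le k\le4n).\tag{2.4}
$$
Then there are one learner and two finite families of distributions $\mathcal P_0,\mathcal P_1$, with $4n+17$ binary predictors, such that:

(a) the learner has profile $\theta$ under every member of $\mathcal P_0$, and profile $\theta'$ under every member of $\mathcal P_1$;

(b) the two uniform mixtures of the laws of $\mathcal D_n$ are within $0.1$ in total variation.

There are thus three blind spots:

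- A constant $s$ can be moved between the reducible and the irreducible error.
- The curve can be perturbed at size $k$ by about $\{(kV_k+R_k)/n\}^{1/2}$, and $\sigma^2$ by about $n^{-1/2}$.
- The curve can be changed freely beyond size $4n$.

For a pair of profiles, Theorem 3 shows that there are no others, up to constants.

**Remark 2.** The predictors in Theorem 4 take finitely many values, so they can be coded in a single real coordinate. Theorem 3 therefore also holds for each fixed $p$.

## 3. Implementation Under a Scaling Law

### 3.1. Three Training Sizes

A scaling law links the observable differences to the part of the curve that cannot be observed.

**Assumption 2.** Constants $0<a_0<\kappa\le1$, $b>0$ and $B\ge32$ are given. For some unknown $a\in[a_0,\kappa]$ and $A\in[1/B,B]$,
$$
|R_k-Ak^{-a}|\le Bk^{-a-b},\qquad \operatorname{var}(L_k)\le Bk^{\kappa-1-2a}\quad(k\ge1).
$$

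The $L_2$ convergence rate is then $n^{-a/2}$. The case $\kappa=1$ asks only that the standard deviation of the loss be at most of the order of its mean. Smaller values of $\kappa$ describe losses that concentrate. For instance, $\kappa=a$ corresponds to a loss made of about $kR_k$ independent contributions of equal size. Let $\mathcal S$ be the class of pairs of a learner and a distribution that satisfy Assumption 2.

Put
$$
k_n=n^{1/\max(1,\ \kappa+2b)},\qquad k=\lfloor k_n/8\rfloor,\qquad
G_1=\widehat M_k-\widehat M_{2k},\qquad G_2=\widehat M_{2k}-\widehat M_{4k}.
$$
If $G_1>G_2>0$, define
$$
\widehat a=\log_2\frac{G_1}{G_2},\qquad
\widehat R_t=\frac{G_1^2}{G_1-G_2}\Big(\frac tk\Big)^{-\widehat a},\qquad
\widehat\sigma^2=\widehat M_k-\widehat R_k .
$$
Otherwise, define them arbitrarily. The sizes of all the training blocks add up to at most $3n/2$.

**Theorem 5 (Minimax rates).** Let $t=t_n\ge n$ be integers.

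(a) Uniformly over $\mathcal S$,
$$
|\widehat a-a|=O_p(k_n^{-b}),\qquad
|\widehat\sigma^2-\sigma^2|=O_p(n^{-1/2}+k_n^{-a-b}),\qquad
\Big|\log\frac{\widehat R_t}{R_t}\Big|=O_p\Big(k_n^{-b}\log\frac{et}{k_n}\Big).
$$

(b) Fix $a\in[a_0,\kappa)$ and one of these three targets. For all large $n$, there is a learner for which every estimator errs by at least $c$ times the rate in (a), with probability at least $0.45$, at some member of $\mathcal S$ with that learner and with exponent in $[a,a+k_n^{-b}]$.

(c) Fix $\lambda\in(0,1)$. Suppose that an estimator accesses the learner only by running it on datasets, real or synthetic, of size at least $\lambda n$. For all large $n$, there is a member of $\mathcal S$ at which its error for $a$ is at least $c\min\{n^{(\kappa-1)/2},1/\log n\}$ with probability at least $0.45$. The curve of this member is an exact power law.

For $\kappa=1$, the exponent is estimated at rate $n^{-b/(1+2b)}$ and the irreducible error at rate $n^{-1/2}+n^{-(a+b)/(1+2b)}$. The test MSE of a single fit has bias of order $n^{-a}$ as an estimate of $\sigma^2$. Refitting therefore gives a polynomial improvement whenever $a<1/2$.

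Part (a) also gives a test of the rate. The hypothesis $a\ge a_1$ can be tested against $a\le a_1-\delta_n$, with both errors tending to zero, as soon as $\delta_nk_n^b\to\infty$.

Parts (a) and (c) determine when fixed splitting ratios, such as 50%, 75% and 90%, are appropriate for estimating the exponent. If $\kappa+2b\le1$, training sizes proportional to $n$ are optimal. If $\kappa+2b>1$, the bound in (c) is polynomially larger than $k_n^{-b}$, so every method confined to such sizes is suboptimal. For $\kappa=1$, these methods cannot be more accurate than $1/\log n$.

### 3.2. Curves with Several Terms

Bias terms with known exponents can be canceled by combining estimators (Sricharan, Wei, and Hero 2013). For the irreducible error, the exponents need be neither known nor separated from one another.

Fix $q\ge1$, and let $k=\lfloor k_n/2^{2q+1}\rfloor$. Fit a curve $\widetilde\sigma^2+\sum_{j=1}^q\widetilde A_jl^{-\widetilde a_j}$, with all $\widetilde a_j\ge a_0$, to the values $\widehat M_l$ at $l=k,2k,\dots,2^{2q}k$. Choose the fit so that it minimizes the largest absolute residual to within $1/n$.

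**Proposition 6 (Several unknown exponents).** Suppose that, for some $a\in[a_0,\kappa]$, real numbers $A_j$ and exponents $a_j\ge a_0$,
$$
R_l\le Bl^{-a},\qquad \Big|R_l-\sum_{j=1}^qA_jl^{-a_j}\Big|\le Bl^{-a-b},\qquad \operatorname{var}(L_l)\le Bl^{\kappa-1-2a}\quad(l\ge1).
$$
Then, uniformly, $\widetilde\sigma^2-\sigma^2=O_p(n^{-1/2}+k_n^{-a-b})$.

If $a+b\ge1/2$ and $\kappa\le2a$, the irreducible error is therefore estimated at the parametric rate, however small $a$ is.

## 4. Conclusion

For learners that attain the null rate on smooth functions, the rate hypothesis cannot be tested against slower convergence without side information. Under Assumption 1, formula (2.3) gives the amount of data that any such question requires in the worst case, up to a logarithm. Under a scaling law, fits at three training sizes give minimax estimates of the exponent, the irreducible error and the full-sample risk.

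The results have limits. Theorem 1 applies to ordinary learners, but the lower bounds in Theorems 3–5 use learners constructed for the purpose. Additional structure can help, as Kong and Valiant (2018) show for linear models. Our choice of training size requires $b$ and $\kappa$, although a lower bound on $b$ and an upper bound on $\kappa$ suffice for the corresponding slower rates. We have not studied finite-sample performance numerically. Unbounded responses and data-driven training sizes are left for future work.

## Appendix: Proofs

### A.1. Proof of Theorem 1

Let $\psi$ be smooth, supported in $(0,1)$, with values in $[0,1]$, and equal to one on $[1/4,3/4]$. With independent fair signs $\omega_{ji}$, set
$$
m(u)=\sum_{j\ge1}2^{-j-1}\sum_{i=0}^{K_j-1}\omega_{ji}\,\psi(K_ju-i).
$$
This function is continuous and $|m|\le1/2$. Call the intervals $[i/K_j,(i+1)/K_j)$ the cells of level $j$, and let $m_{<j}$ be the sum over levels below $j$.

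We choose sample sizes $\nu_j$ and resolutions $K_j$ in turn. Given $K_1,\dots,K_{j-1}$, the function $m_{<j}$ has finitely many possible values, all in $\mathcal C$. Choose $\nu_j>\nu_{j-1}$ so that $E(\phi_{\nu_j})\le\alpha+1/j$ under each of them, and so that $r_n^{(a)}\le2^{-j-2}$ for all $n>\nu_j$. Then let $K_j>K_{j-1}$ be a power of two with $K_j\ge5j\nu_j^2$.

*The power.* With probability at least $1-1/j$, the $\nu_j$ sampled values of $X_1$ lie in distinct cells of level $j$, and hence in distinct cells of every later level. The probability that $Y=1$ is affine in $m$. On this event, averaging over the signs of levels $j,j+1,\dots$ therefore gives the responses exactly their law under $m_{<j}$.

The rejection probability at $\nu_j$, averaged over all signs, is thus at most $\alpha+2/j$. By Fatou's lemma, $\liminf_jE(\phi_{\nu_j}\mid\omega)\le\alpha$ for a set of signs $\omega$ of positive probability.

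*The alternative.* Let $j\ge2$ and $\nu_{j-1}<n\le\nu_j$. Condition on the data, the learner's randomness, and all signs except those of the level-$j$ cells that contain no observation. The remaining signs are still independent and fair.

In the middle half of an empty cell, the two possible values of $m$ differ by $2^{-j}$. At least one of them is at distance $2^{-j-1}\ge r_n^{(a)}$ or more from $m_{\mathcal D_n}(\mathbf x)$. Let $W$ be the probability that a new $\mathbf x$ falls in an empty cell and has $|m_{\mathcal D_n}(\mathbf x)-m(\mathbf x)|\ge r_n^{(a)}$.

Conditionally, $W$ is a sum of at most $K_j$ independent terms in $[0,1/K_j]$, with mean at least $(K_j-n)/(4K_j)\ge1/5$. Hoeffding's inequality gives $\Pr(W<1/10)\le e^{-K_j/50}\le e^{-n/50}$. These bounds are summable in $n$, so $\Pr(W<1/10\mid\omega)\to0$ for almost every $\omega$. Hence $H_1$ holds for almost every $\omega$, and some $\omega$ has both required properties. ∎

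### A.2. Proof of Proposition 2

Split the sample as in Section 2.3. Put $\rho_k=(r_kr_k^{(a)})^{1/2}$ and $\eta_n=\bar r_{n_1}+n^{-1/2}$. Let $k\le n_1$ tend to infinity so slowly that $\eta_n=o(\rho_k)$. Let $\widehat Q$ be the test-set mean of $(m_{\mathcal D_k}-m_{\mathcal D_{n_1}})^2$. Following Stute (1997), let
$$
\widehat S=\sup_{\mathbf u\in\mathbb R^p}\Big|n_2^{-1}\sum_i\{Y_i-m_{\mathcal D_{n_1}}(\mathbf x_i)\}I(\mathbf x_i\le\mathbf u)\Big|.
$$
Reject if $\widehat Q>\rho_k^2$ or $\widehat S>\eta_n^{1/2}$.

Orthants form a Vapnik–Chervonenkis class, so $\widehat S=S+O_p(\eta_n)$, where $S=\sup_{\mathbf u}|E[\{m(\mathbf x)-m_\infty(\mathbf x)\}I(\mathbf x\le\mathbf u)]|$. If $\|m_\infty-m\|>0$, then $H_0$ fails and $S>0$, so the rejection probability tends to one.

Otherwise $S=0$, and $Q=\|m_{\mathcal D_k}-m_{\mathcal D_{n_1}}\|^2$ satisfies $Q^{1/2}=L_k^{1/2}+o_p(\rho_k)$. Given the fits, $\widehat Q$ has mean $Q$ and variance at most $4Q/n_2$. Under $H_0$, we have $Q=o_p(\rho_k^2)$, and hence $\widehat Q=o_p(\rho_k^2)$. Under $H_1$, both $Q/\rho_k^2$ and $nQ$ diverge in probability. Then $\widehat Q/Q\to1$ in probability, and the test rejects with probability tending to one. ∎

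### A.3. Accuracy of the Statistics

**Lemma A.1.** There are absolute constants $C$ and $C_*$ such that, for every learner, every $P$ and all $0\le k<l\le n_1$,
$$
E\{\widehat M_k-\widehat M_l-(M_k-M_l)\}^2\le C\{k\operatorname{var}(L_k)+l\operatorname{var}(L_l)+R_k+R_l\}/n.\tag{A.1}
$$
If the learner has profile $\theta$ under $P$, then (2.2) holds with probability at least $0.9$.

*Proof.* Let $\bar L_k$ be the average loss of the $J_k$ fits. These fits are independent and $J_k\ge n/(6k)$, so $\operatorname{var}(\bar L_k)\le6k\operatorname{var}(L_k)/n$.

Let $k\ge1$. Given the fits, $\widehat M_k-\widehat M_l$ is an average of $n_2$ independent terms with mean $\bar L_k-\bar L_l$. We have $|(Y-f)^2-(Y-g)^2|\le4|f-g|$. By Jensen's inequality, the conditional variance is therefore at most $16Q/n_2$, where $Q$ is the conditional mean of $\widehat Q_{kl}$. Since $E(Q)\le2(R_k+R_l)$, (A.1) follows.

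The conditional variance of $\widehat Q_{kl}$ is at most $4Q/n_2$. By the inequalities of Markov and Chebyshev, each of the following holds with probability at least $0.98$:
$$
\begin{gathered}
\widehat Q_{kl}<C(R_k+R_l),\qquad Q\le2\widehat Q_{kl}+C/n,\\
\{\bar L_k-\bar L_l-(R_k-R_l)\}^2\le C(kV_k+lV_l)/n,\qquad
\{\widehat M_k-\widehat M_l-(\bar L_k-\bar L_l)\}^2\le CQ/n .
\end{gathered}
$$
Together they give (2.2).

For $k=0$, use instead that $\widehat M_l$ has conditional mean $\sigma^2+\bar L_l$ and conditional variance at most $16/n_2$. ∎

### A.4. Proof of Theorem 4

Put $\gamma=6c_1n^{-1/2}$ and $d=2n+7$. Since $R_k\ge c_0/k$, we can choose $c_1$ so small that
$$
\gamma\le1/16,\qquad \gamma\sqrt k\le1/2,\qquad \gamma\le R_k^{1/2}/2\qquad(1\le k\le4n).
$$
For small $c_1$, condition (2.4) at $k=1$ also gives $s\le R_1'\le1/16$.

*The distributions.* For $S\in\mathbb F_2^d$, let $h\in\{0,1\}$ be its first coordinate. Under $P_S$, the predictor is $\mathbf x=(z,z',z_0,\xi,w)$, where:

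- $z$ and $z'$ are uniform on $\mathbb F_2^d$, and $z_0=\langle S,z\rangle$;
- $\xi$ is a sign with mean $h\gamma$, and $w$ is a fair sign;
- $z,z',\xi,w$ are independent.

Define
$$
m_S(\mathbf x)=h\{\gamma+\sqrt s\,(-1)^{\langle S,z'\rangle}\},\qquad \tau_0=\sigma^2,\qquad \tau_1=\sigma'^2+s+\gamma^2 .
$$
Given $\mathbf x$, let $Y=\pm1$ with probabilities $\{\tau_h\pm m_S(\mathbf x)\}/2$, and let $Y=0$ otherwise. These are valid probabilities because $1>\tau_1\ge1/4+s\ge\sqrt s+1/16$.

Let $\mathcal P_h$ consist of the $P_S$ whose $S$ has first coordinate $h$. If $h=1$, then $S\ne0$, so $\|m_S\|^2=\gamma^2+s$. The irreducible errors are therefore $\sigma^2$ on $\mathcal P_0$ and $\sigma'^2$ on $\mathcal P_1$.

*The learner for $k\le4n$.* Let $\zeta=\sin(k^{-1/2}\sum_{i\le k}\xi_i)$. Its mean is zero when $h=0$. When $h=1$, its mean $\mu_k$ is the imaginary part of $(\cos v+\mathrm i\gamma\sin v)^k$, where $v=k^{-1/2}$.

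This complex number has modulus at least $\cos^kv\ge1/2$. Its argument $k\arctan(\gamma\tan v)$ lies between $\pi\gamma\sqrt k/4$ and $1.56\gamma\sqrt k\le0.78$. Hence $\mu_k\ge\gamma\sqrt k/3$.

Choose numbers $|\beta_k|\le V_k^{1/2}/2$ and $|u_k|\le R_k^{1/2}/2$ such that
$$
\beta_k\mu_k-2\gamma u_k=R_k'-R_k-s-\gamma^2.\tag{A.2}
$$
This is possible. The left side takes every value of modulus at most $\gamma\{(kV_k)^{1/2}/6+R_k^{1/2}\}$. The right side obeys this bound by (2.4) and $\gamma\le R_k^{1/2}/2$.

Put $\ell=R_k+\beta_k\zeta\in[R_k/2,3R_k/2]$. The learner returns the function $u_k+(\ell-u_k^2)^{1/2}w$, which is bounded by one. Its loss is $\ell$ when $h=0$, and $\ell-2\gamma u_k+\gamma^2+s$ when $h=1$. By (A.2), the means are $R_k$ and $R_k'$. Both variances are at most $\beta_k^2\le V_k$.

*The learner for $k>4n$.* The vectors $z_1,\dots,z_k$ fail to span $\mathbb F_2^d$ with a probability $\pi_k\le2^{d-k}\le2^{7-k/2}$ that does not depend on $S$. For $n\ge n_0$, we have $\pi_k\le c_0^2/k^2\le V_k$.

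If they fail to span, the learner returns zero. Otherwise it solves the equations $\langle S,z_i\rangle=z_{0,i}$ for $S$ and returns $m_S+\rho^{1/2}w$. Here
$$
\rho=\frac{R-\pi_k\|m_S\|^2}{1-\pi_k}\ge0,
$$
with $R=R_k$ if $h=0$ and $R=R_k'$ if $h=1$. This function is bounded by one. The loss has mean exactly $R$ and variance at most $\pi_k$. This proves (a).

*Indistinguishability.* Draw $S$ uniformly, given its first coordinate $h$. With probability at least $1-2^{2n+1-d}=1-2^{-6}$, the first basis vector and the $2n$ vectors $z_i,z_i'$ are linearly independent. Given any such vectors, the $2n$ bits $\langle S,z_i\rangle$ and $\langle S,z_i'\rangle$ are independent and fair.

The variables $z_{0,i},\xi_i,w_i,Y_i$ are then all conditionally independent. The bits $z_{0,i}$ are fair, and $Y_i=\pm1$ with probabilities $(\tau_h\pm h\gamma)/2$. By (2.4), $|\tau_1-\tau_0|\le\gamma$. When $h=0$, each value of $Y$ has probability at least $1/8$.

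The Kullback–Leibler divergence between the two conditional laws is therefore at most $Cn\gamma^2=36Cc_1^2$. By Pinsker's inequality, the total variation distance between the mixtures is at most $2^{-6}+Cc_1$. This is at most $0.1$ for small $c_1$. ∎

### A.5. Proof of Theorem 3

*Upper bounds.* Assume $N<\infty$. For $\theta\in\Theta_0$ and $\theta'\in\Theta_1$, the infimum in (2.3) is attained at some $(k,l)$ with $l\le N$. Let $U$ be the numerator in (2.3) at this pair, so that $U\le N(\Delta_k-\Delta_l)^2$.

Suppose that $n_1\ge l$ and that both profiles are compatible with the data at $(k,l)$. Since $1/n\le\min(R_l,R_l')/c_0$, condition (2.2) gives $(\Delta_k-\Delta_l)^2\le CU/n$. This is impossible when $n\ge C_2N$ for a large enough $C_2$. For simple hypotheses, we accept $\theta$ exactly when it is compatible at $(k,l)$. By Lemma A.1, both errors are at most $0.1$.

For composite hypotheses, use $G$ independent subsamples of size $\lceil C_2N\rceil$. Retain a profile if, for every $0\le k<l\le N$, it is compatible at $(k,l)$ in more than half of the subsamples. By Hoeffding's inequality, the true profile is retained with probability at least $1-N^2e^{-0.32G}$. This exceeds $3/4$ for some $G\le C\log(2N)$.

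A member of $\Theta_0$ and a member of $\Theta_1$ cannot both be retained, since some subsample would be compatible with both at their optimal pair. We accept $\Theta_0$ exactly when one of its members is retained. This rule is measurable because the inequalities in (2.2) are strict.

*Lower bound.* Let $n\ge n_0$ and $N(\theta,\theta')\ge C_1n$, where $C_1=\max(64/c_0,4/c_1^2)$. We verify (2.4), possibly after exchanging the two profiles. Put
$$
\eta=\{2/(C_1n)\}^{1/2},\qquad g_k=(kV_k+R_k)^{1/2},\qquad g_k'=(kV_k+R_k')^{1/2},\qquad \Delta_\sigma=\sigma'^2-\sigma^2 .
$$

For $0\le k<l\le4n$, we have $l\le C_1n/2$, so (2.3) gives $|\Delta_k-\Delta_l|\le\eta(g_k+g_l)$. Intervals that meet pairwise have a common point. Hence some $v$ satisfies $|\Delta_k-v|\le\eta g_k$ for all $0\le k\le4n$. In the same way, some $v'$ satisfies $|\Delta_k-v'|\le\eta g_k'$ for all these $k$. There are three cases.

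- If $v\ge\Delta_\sigma$, then (2.4) holds with $s=v-\Delta_\sigma$. The index $k=0$ gives its first inequality.
- If $v'\le\Delta_\sigma$, the same is true with the profiles exchanged.
- Otherwise $v<\Delta_\sigma<v'$, so $|\Delta_k-\Delta_\sigma|\le\eta\max(g_k,g_k')$ for all $0\le k\le4n$.

In the third case, Assumption 1 gives $g_k^2\le2kR_k^2/c_0$ for $k\ge1$. Thus $\eta g_k\le R_k/2$, and likewise $\eta g_k'\le R_k'/2$. Since $\Delta_k-\Delta_\sigma=R_k'-R_k$, it follows that $R_k'\le2R_k$ and $g_k'\le\sqrt2g_k$. As $\sqrt2\eta\le c_1n^{-1/2}$, condition (2.4) holds with $s=0$.

By Theorem 4, the two worst-case errors of any test now add up to at least $0.9$, so $n^*>n$. Together with $n^*\ge1$, this gives $n^*\ge cN(\theta,\theta')$ for every pair, and hence $n^*\ge cN$.

*The logarithm.* Let $V_k=2^{-10}$ for all $k$. Let $\Theta_0$ consist of the profile with $\sigma^2=1/3$ and $R_k=1/32$ for all $k$. Let $\Theta_1$ consist of the $K$ profiles obtained by raising one $R_j$, with $K<j\le2K$, by $2^{-9}$. Then $N\asymp K$.

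Take $Y$ independent of $\mathbf x$, with mean zero and variance $1/3$. The predictors are independent signs $w$ and $\xi^{(K+1)},\dots,\xi^{(2K)}$. All are fair, except that under the $j$th alternative $\xi^{(j)}$ has mean $\gamma=(8K)^{-1/2}$.

At size $j\in(K,2K]$, compute $\zeta$ from $\xi^{(j)}$ as in Section A.4, so that $\mu_j\ge1/9$. The learner returns $(1/32+2^{-9}\zeta/\mu_j)^{1/2}w$. At other sizes it returns $w/\sqrt{32}$. This learner has the required profiles.

The chi-square divergence of the uniform mixture of the alternatives from the null is $\{(1+\gamma^2)^n-1\}/K$. It tends to zero for $n\le K\log K$. Hence $n^*\ge cN\log N$ for large $K$. ∎

### A.6. Proof of Theorem 5

*Part (a).* Since $a\le\kappa$, Assumption 2 gives $l\operatorname{var}(L_l)+R_l\le Cl^{\kappa-2a}$. Also $k^{\kappa+2b}\le n$. By (A.1), $G_1$ and $G_2$ differ from their means by $O_p(k^{-a-b})$, and $\widehat M_k-M_k=O_p(n^{-1/2}+k^{-a-b})$. Therefore
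$$
G_1=Ak^{-a}(1-2^{-a})\{1+O_p(k^{-b})\},\qquad G_2=2^{-a}Ak^{-a}(1-2^{-a})\{1+O_p(k^{-b})\}.
$$
Because $a\ge a_0$, the factor $1-2^{-a}$ is bounded away from zero. Hence $\widehat a-a=O_p(k^{-b})$ and $\widehat R_k=Ak^{-a}\{1+O_p(k^{-b})\}$. The three bounds follow from these relations and Assumption 2, since $k\asymp k_n$.

*Part (b).* Let $A=c_0=1/32$, $\sigma^2=1/3$ and $R_k=Ak^{-a}$. Put $K=k_n$ if $\kappa+2b>1$, and $K=4n$ otherwise. For each alternative profile below, set $V_k=k^{\kappa-1}\min(R_k,R_k')^2$.

For large $n$, both curves lie between $Ak^{-\kappa}$ and $1/16$, so Assumption 1 holds. The bound $V_k$ also implies the variance condition of Assumption 2 for both profiles. Once (2.4) is checked, Theorem 4 shows that every estimator errs by at least half the difference between the two targets, with probability at least $0.45$, under some distribution in $\mathcal P_0\cup\mathcal P_1$. Below, $c$ is sufficiently small.

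*First pair.* Take $\delta=cK^{-b}$, $s=0$, $\sigma'^2=\sigma^2$ and $R_k'=R_k\min\{1,(k/K)^{-\delta}\}$. With $A'=AK^\delta\in[A,2A]$,
$$
R_k'=A'k^{-a-\delta}\min\{1,(k/K)^\delta\}.
$$
For $k\le K$, we have $1-(k/K)^\delta\le\delta\log(K/k)\le(c/b)k^{-b}$. So Assumption 2 holds with exponent $a+\delta$.

Condition (2.4) needs checking only for $K<k\le4n$. This range is nonempty only when $K^{\kappa+2b}=n$. There $R_k'\ge R_k/2$, and
$$
|R_k'-R_k|\le R_k\,\delta\log(k/K)\le(2c/\kappa)R_kk^{\kappa/2}n^{-1/2}\le c_1(kV_k/n)^{1/2}.
$$
This proves the bound for $a$. Since $|\log(R_t'/R_t)|=\delta\log(t/K)$ for $t\ge K$, it also proves the bound for $R_t$, except when $\kappa+2b\le1$ and $t\le8n$.

*Second pair.* Take $s=cK^{-a-b}$, $\sigma'^2=\sigma^2-s$ and $R_k'=R_k+sI(k\le2K)$. Assumption 2 holds with the same $A$ and $a$.

If $\kappa+2b\le1$, both left sides in (2.4) vanish. Moreover, $\log(R_t'/R_t)\asymp n^{-b}$ for $n\le t\le8n$, which settles the remaining case for $R_t$.

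If $\kappa+2b>1$ and $\kappa\ge2a$, then for $k>2K$,
$$
s=cK^{\kappa/2-a}n^{-1/2}\le c_1(kV_k/n)^{1/2},
$$
so (2.4) holds again. In both cases, we obtain a lower bound of order $k_n^{-a-b}$ for $\sigma^2$. In the remaining case, $\kappa+2b>1$ and $\kappa<2a$, we have $k_n^{-a-b}\le n^{-1/2}$, so the third pair suffices.

*Third pair.* Take $R_k'=R_k$, $s=0$ and $\sigma'^2=\sigma^2+c_1n^{-1/2}$. This gives a lower bound of order $n^{-1/2}$ for $\sigma^2$.

*Part (c).* Keep $A$, $\sigma^2$ and the definition of $V_k$. Let $a=a_0$, $s=0$ and $\sigma'^2=\sigma^2$. Put
$$
\delta=c\min\{n^{(\kappa-1)/2},1/\log n\},\qquad R_k'=An^\delta k^{-a-\delta}.
$$
For small $c$, we have $n^\delta\le2$. Both curves are then exact power laws that satisfy Assumptions 1 and 2 for large $n$. For $\lambda n\le k\le4n$,
$$
|R_k'-R_k|\le C\delta R_k\le c_1(kV_k/n)^{1/2}.
$$

Use the distributions of Section A.4, together with its learner at all sizes $k\ge\lambda n$. That construction uses (2.4) one size at a time, so it applies. At smaller sizes, let the learner return $R_k^{1/2}w$ under the first hypothesis and $\gamma+(R_k')^{1/2}w$ under the second.

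The two resulting learners have the required profiles, and they agree on every dataset that the estimator may submit. The total variation bound of Section A.4 therefore applies to the estimator, while the two exponents differ by $\delta$. ∎

### A.7. Proof of Proposition 6

Let $\rho_n=n^{-1/2}+k_n^{-a-b}$. By (A.1), the true expansion fits the $2q+1$ values $\widehat M_l$ with largest residual $O_p(\rho_n)$. So does the fitted one. Their difference at $l=2^ik$ therefore satisfies
$$
y_i=\widetilde\sigma^2-\sigma^2+\sum_{j=1}^{2q}d_j\lambda_j^i=O_p(\rho_n)\qquad(0\le i\le2q),
$$
for some real $d_j$ and some $\lambda_j\in(0,2^{-a_0}]$.

Write $\prod_j(z-\lambda_j)=\sum_ih_iz^i$. Then $\sum_i|h_i|\le4^q$, and the geometric terms cancel in
$$
\sum_ih_iy_i=(\widetilde\sigma^2-\sigma^2)\prod_j(1-\lambda_j).
$$
The product is at least $(1-2^{-a_0})^{2q}$, which proves the claim. ∎
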